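\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,url,cite}
\allowdisplaybreaks
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\DL}{D_{\rm L}}
\newcommand{\DS}{D_{\rm S}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Lossy Transmission of Bernoulli Sources Using Linear Codes: A Separation Theorem for Sparse Sources in Symmetric Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least bit-error rate (BER) that a binary linear encoder can attain when a Bernoulli source with parameter $\theta\le 1/2$ is transmitted at a rate $R$ above the system capacity $C/H(\theta)$. The channel is binary signalling in additive white Gaussian noise (AWGN) or, more generally, in any symmetric log-concave noise. For $\theta\le 1/10$, we prove that the least BER is exactly $\theta\big(1-C/(RH(\theta))\big)$, at every such rate and every noise level. This value is attained by a linear source code followed by a linear channel code, so source-channel separation holds within the class of linear encoders. The corresponding noiseless question, posed by Massey, was settled by Wu in 2026. In the presence of noise, a restriction on $\theta$ is necessary. For $\theta\ge 1/9$, we prove that a joint linear code strictly outperforms separation at every rate above the system capacity, on the AWGN channel and on every other informative non-erasure channel of the class. The exact transition between $1/10$ and $1/9$ is left open. The converse holds at every block length. It combines a closure property of mixtures of Laplace channels under linear coding with a genie-aided argument that replaces the source prior by a Laplace observation.
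\end{abstract}

\section{Introduction}
By Shannon's separation theorem~\cite{Shannon1959}, a source code and a channel code designed independently attain, for long blocks, the least distortion allowed by the channel. The theorem places no restriction on the encoders. Many practical schemes for joint source-channel coding (JSCC), such as the double low-density parity-check scheme~\cite{Fresia2010}, use two linear codes in cascade. Since such a cascade is itself linear, one may ask whether a single, unconstrained linear code can do better. For lossless transmission it cannot, because both reach the system capacity, which is the channel capacity divided by the source entropy. Wang, Zhu and Ma~\cite{Wang2022} proved that one Bernoulli generator matrix code reaches this limit over every binary-input output-symmetric (BIOS) channel. They also bounded the bit-error rate (BER) of a linear code from below by that of repetition codes whose lengths are its row weights. That bound vanishes as the row weights grow, so it does not determine what linear codes can do above the system capacity, where errors are unavoidable.

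For the noiseless channel, this question is due to Massey~\cite{Massey1978}. He asked whether the best linear compressor simply describes some of the source digits losslessly and discards the others. Ancheta~\cite{Ancheta1978} proved that this time sharing is optimal for the uniform source, and Wu~\cite{Wu2026} recently proved it for all Bernoulli sources. The same bound had been announced without proof in the summary~\cite{Summary}. Less is known for noisy channels. For the uniform source over the erasure channel, a rank argument gives the answer~\cite[Prop.~3]{RP2019}. Wu's theorem also bounds the error rate of the \emph{code} bits over the binary symmetric channel (BSC)~\cite[Cor.~1]{Wu2026}, but not that of the source digits. Over the additive white Gaussian noise (AWGN) channel, the standard lower bound on the BER comes from Fano's inequality, and it is tight when nonlinear encoders are allowed~\cite{Huber2008}. Montanari~\cite{Montanari2005} noted that this step is lossy for sparse-graph codes and asked for direct estimates of the BER. A recent inequality of Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU2026} compares the equivocation of a linear code with its value over an erasure channel, and leads to upper bounds on error rates. We are not aware of an earlier determination of the least BER of linear JSCC over the AWGN channel.

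In this paper, we determine it for all Bernoulli sources with parameter $\theta\le 1/10$, which includes the benchmark $\theta=0.04$ used in~\cite{Wang2022}. For these sources, no linear encoder of any length outperforms separation. The result holds for a class of channels that we call Laplace mixtures, which contains binary phase shift keying (BPSK) in any symmetric log-concave noise, with or without fading known at the receiver. We then show that the conclusion is false for $\theta\ge1/9$ on every informative non-erasure channel of the class. There, superposing a repetition code on a good linear code gives a strictly smaller BER. This change of behavior does not occur in the noiseless problem. We do not settle the interval $1/10<\theta\le\theta^*\approx0.1109$, and we do not obtain the exact BER for the BSC, which lies outside the class.

Section~\ref{sec2} gives the model and the main theorem. Section~\ref{sec3} proves the converse. Section~\ref{sec4} presents the coding scheme, completes the proof of the main theorem and gives numerical examples. Section~\ref{sec5} concludes the paper.

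All logarithms are natural, so entropies and capacities are in nats. We write $H(p)=-p\ln p-(1-p)\ln(1-p)$. Vectors are in boldface, and $\bm v_{\sim i}$ is $\bm v$ with its $i$-th entry removed. For discrete alphabets, integrals over channel outputs are sums.

\section{System Model and Problem Statement}\label{sec2}
\subsection{Linear Codes for JSCC}
The source $\bm U\in\F^k$ has independent digits with $\Pr\{U_i=1\}=\theta\in(0,1/2]$. A linear encoder is a binary $k\times m$ matrix $\G$, with no condition on its rank or density. The word $\bm X=\bm U\G$ is sent over a memoryless BIOS channel $W$ of capacity $C$, and $\bm Y$ is received. Symmetry means that an involution $\tau$ of the output alphabet exchanges the laws $P(\cdot|0)$ and $P(\cdot|1)$. By applying $\tau$ to chosen coordinates, the receiver can therefore add any known binary word to the channel input.

The decoder is arbitrary, and ${\rm BER}=\frac1k\sum_i\Pr\{\hat U_i\ne U_i\}$. The BER is minimized by bitwise maximum a posteriori (MAP) decoding. As in~\cite{Wang2022}, the rate $k/m$ is measured in source digits per channel use, and $C/H(\theta)$ is called the system capacity. Our object is
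\[
\DL(R)=\inf\big\{{\rm BER}:\ k/m\ge R,\ \G\in\F^{k\times m}\big\}.
\]
For $R>C/H(\theta)$, define
\begin{equation}\label{eq:DS}
\Delta=H(\theta)-\frac CR,\qquad \DS(R)=\frac{\theta\Delta}{H(\theta)}=\theta\Big(1-\frac{C}{RH(\theta)}\Big).
\end{equation}
A \emph{separated} linear scheme compresses $\bm U$ linearly to at most $mC/\ln2$ bits and delivers these bits reliably with a linear channel code. Wu's theorem~\cite[Thm.~1]{Wu2026} states that linear compression to $\ell$ bits gives ${\rm BER}\ge\theta\big(1-\ell\ln2/(kH(\theta))\big)$, and time sharing attains this asymptotically. Thus $\DS(R)$ is the least BER of separated linear schemes. We use Wu's theorem only for this interpretation. For comparison, the least BER of unrestricted encoders is the solution $D<\theta$ of $H(D)=\Delta$.

\subsection{Laplace Mixtures}
Define the \emph{profile} of a BIOS channel $W$ by
\[
f_W(x)=\int\min\big\{P(y|0)/x,\ xP(y|1)\big\}\dd y,\qquad x>0.
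\]
Clearly $f_W(x)=f_W(1/x)\le x$.

For a uniform input, let $\varepsilon\in[0,1/2]$ be the posterior probability of the less likely input. It is standard that $W$ is equivalent to the channel that draws $\varepsilon$ independently of the input, reveals it, and acts as a BSC with crossover probability $\varepsilon$~\cite[Ch.~4]{RU2008}. Put $x_p=\sqrt{p/(1-p)}$. When the input equals one with probability $p\le1/2$, the MAP error probability is
\begin{equation}\label{eq:risk}
e_W(p)=\sqrt{p(1-p)}\,f_W(x_p)=\E\min\{p,\varepsilon\}.
\end{equation}
Three facts follow. The profile determines the law of $\varepsilon$, and hence the channel up to equivalence. Degrading a channel can only increase its profile. The profile of a mixture of channels, with the label revealed to the receiver, is the average of their profiles.

For $s=e^{-a}\in(0,1]$, the \emph{Laplace channel} $L_s$ has output $a(-1)^X+N$, where $N$ has density $\frac12e^{-|n|}$. We let $L_0$ be the noiseless channel. Direct integration gives
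\[
f_{L_s}(x)=\min\{s,x\},\qquad 0<x\le1.
\]

\emph{Definition:} A BIOS channel $W$ is a \emph{Laplace mixture} if $f_W$ is concave and nondecreasing on $(0,1]$.

Since $0\le f_W(x)\le x$, the right derivative of such a profile equals $\Pr\{S>x\}$ for a random variable $S\in[0,1]$. Hence $f_W(x)=\E\min\{S,x\}$ on $(0,1]$, and $W$ is equivalent to the channel that draws $S$, reveals it, and acts as $L_S$. It is an erasure channel (possibly noiseless) exactly when $S\in\{0,1\}$ almost surely. Lemma~1 below shows that BPSK in any symmetric log-concave noise is a Laplace mixture. This covers the AWGN channel and, by averaging, its fading versions with the fading known at the receiver.

\subsection{A Separation Theorem for Linear Codes}
We use the following functions of $\theta$, whose meanings will appear in Lemma~4:
\begin{align*}
d&=4\theta^2-1-2\ln(2\theta)-(1-2\theta)\ln\frac{1-\theta}{\theta},\\
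\eta&=\pi-4\arctan(2\theta)+\frac{\ln(1+4\theta^2)}{\theta},\\
\zeta&=\pi\sqrt{\frac{\theta}{1-\theta}}\,\big(1-\ln(2\theta)\big).
\end{align*}
Set
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\max\Big\{d,\ \frac{H(\theta)}{\theta}-\eta\Big\}+\max\{\zeta,\eta\}.
\end{equation}
The ratio $H(\theta)/\theta$ is strictly decreasing. Let $\theta^*\approx0.1109$ be the point where it equals $\pi$. At $\theta=1/9$ it equals $\ln9+8\ln(9/8)<3.14$, so $\theta^*<1/9$.

\emph{Theorem 1:} Let $W$ be a Laplace mixture of capacity $C>0$, for example the BPSK-AWGN channel at any noise level.
\begin{enumerate}
\item If $\theta\le1/10$, then for every $R>C/H(\theta)$,
\[
\DL(R)=\DS(R)=\theta\Big(1-\frac{C}{RH(\theta)}\Big).
\]
\item If $\theta^*<\theta\le1/2$ and $W$ is not an erasure channel, then $\DL(R)<\DS(R)$ for every $R>C/H(\theta)$.
\item If $W$ is not an erasure channel, then for every $\theta\in(0,1/2]$, as $R$ decreases to $C/H(\theta)$,
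\begin{equation}\label{eq:slope}
\max\Big\{\pi,\frac{H(\theta)}\theta\Big\}\le\liminf\frac{\Delta}{\DL(R)}\le\limsup\frac{\Delta}{\DL(R)}\le\kappa(\theta).
\end{equation}
The two ends coincide for $\theta\le1/10$ and for $\theta=1/2$.
\end{enumerate}

\emph{Outline Proof of Theorem 1:} The converse follows from the inequality $H(\bm U|\bm Y)\le\kappa(\theta)\,k\,{\rm BER}$. We first show that, for uniform information bits, linear coding over Laplace mixtures produces bit channels that are again Laplace mixtures. A biased source is equivalent to a uniform one whose systematic bits are observed through a BSC, and the BSC does not belong to the class. We therefore let a genie refine each BSC output to a Laplace output. Both the information supplied by the genie and the equivocation that remains are then bounded by multiples of the BER \emph{without} the genie. These multiples are the two terms of~\eqref{eq:kappa}, and they add up to exactly $H(\theta)/\theta$ when $\theta\le1/10$.

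For the direct part, a discarded digit leaves $H(\theta)/\theta$ nats of equivocation per expected error, whereas a digit repeated many times leaves almost $\pi$. Superposition lets a good linear code use all the capacity that the repetitions leave unused. The full proof occupies Sections~\ref{sec3} and~\ref{sec4}.

\emph{Remarks:}
\begin{itemize}
\item Part 1) does not follow from the noiseless theorem by data processing, which gives the bound only with $\ln 2$ in place of $C$. Indeed, the noiseless theorem holds for all $\theta$, while part 2) shows that the noisy one does not.
\item The proof in~\cite{Wu2026} uses that the posterior is a Bernoulli measure restricted to an affine subspace, and it bounds the entropy for each output separately. Over the AWGN channel no such pointwise bound exists, even for one uncoded digit, since $H(p)/p$ is unbounded as the posterior $p$ tends to zero.
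\end{itemize}

\section{Converse Theorem for Linear Codes}\label{sec3}
\subsection{Bit Channels of Linear Codes}
We use Pr\'ekopa's theorem~\cite{Prekopa1973}: if $\Phi(\bm z,t)\ge0$ is log-concave on $\mathbb R^n\times\mathbb R$, then $\int\Phi(\bm z,t)\dd\bm z$ is log-concave in $t$. The idea of combining such convexity with a reflection symmetry goes back to Anderson~\cite{Anderson1955}.

\emph{Lemma 1:} Let $q\ge0$ be integrable and log-concave on $\mathbb R^n$. Then
\[
f(x)=\int\min\{q(\bm z)/x,\ xq(-\bm z)\}\dd\bm z
\]
is concave and nondecreasing on $(0,1]$.

\emph{Proof:} Put $\phi(t)=f(e^{-t})$. The function $\min\{e^tq(\bm z),e^{-t}q(-\bm z)\}$ is a minimum of two log-concave functions of $(\bm z,t)$, so it is log-concave. By Pr\'ekopa's theorem, $\phi$ is log-concave. The substitution $\bm z\to-\bm z$ shows that $\phi$ is even. Also, $\phi(t+u)\ge e^{-|u|}\phi(t)$.

Unless $\phi\equiv0$, it follows that $g=-\ln\phi$ is finite, even, convex and $1$-Lipschitz. On $t\ge0$, its derivative is thus nondecreasing with values in $[0,1]$. The function $f$ is locally Lipschitz, and for almost every $t\ge0$,
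\[
f'(e^{-t})=g'(t)\,e^{t-g(t)}.
\]
Both factors are nonnegative and nondecreasing in $t$. Hence $f'(x)$ is nonnegative and nonincreasing in $x$.\hfill$\square$

For BPSK in symmetric log-concave noise, Lemma~1 applies with $q=P(\cdot|0)$, as claimed in Section~\ref{sec2}. The next lemma pairs two codewords and reflects the coordinates in which they differ. Such pairings are familiar from correlation inequalities~\cite{Ginibre1970}, and related ones are used in~\cite{Wu2026,HKMU2026}.

\emph{Lemma 2:} Let $\bm B$ be uniform on $\F^k$ and let $\G\in\F^{k\times n}$. Send the coordinates of $\bm B\G$ over independent Laplace mixtures, not necessarily identical, and let $\bm Y$ be the output. Then, for every $i$, the channel $B_i\to\bm Y$ is a Laplace mixture.

\emph{Proof:} Applying the channel involutions on the support of the $i$-th row of $\G$ exchanges the two conditional laws of $\bm Y$. So the channel is BIOS.

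Concavity and monotonicity are preserved by averages and pointwise limits. By conditioning on the labels, we may assume that the $j$-th channel is a Laplace channel of amplitude $a_j\in[0,\infty]$. We may also assume that all $a_j$ are finite. Indeed, a hard decision at amplitude $a$ reproduces a noiseless output except with probability $e^{-a}/2$, so by~\eqref{eq:risk} the profile converges as $a\to\infty$.

Let $\sigma_j(\bm w)=(-1)^{(\bm w\G)_j}$, and define the positive functions
\[
p_{\bm w}(\bm y)=\prod_{j}\tfrac12e^{-|y_j-a_j\sigma_j(\bm w)|},\qquad
P_b(\bm y)=\sum_{\bm w:\,w_i=b}p_{\bm w}(\bm y).
\]
We have $\min\{P_0/x,xP_1\}=P_0P_1\min\{1/(xP_1),x/P_0\}$. Expanding the product $P_0P_1$, we find that the profile $f$ of the bit channel satisfies
\begin{equation}\label{eq:pairs}
2^{k-1}f(x)=\sum_{\bm u:\,u_i=0}\ \sum_{\bm u':\,u'_i=1}\int\min\Big\{\frac1x\cdot\frac{p_{\bm u}p_{\bm u'}}{P_1},\ x\cdot\frac{p_{\bm u}p_{\bm u'}}{P_0}\Big\}\dd\bm y.
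\end{equation}
It suffices to show that each term is concave and nondecreasing on $(0,1]$.

Fix $\bm u,\bm u'$. Put $\bm v=\bm u+\bm u'$, and let $J$ be the support of $\bm v\G$. Let $T$ change the signs of the coordinates in $J$. Linearity gives $p_{\bm w}(T\bm y)=p_{\bm w+\bm v}(\bm y)$ for every $\bm w$. Thus $p_{\bm u}p_{\bm u'}$ is invariant under $T$. Since $v_i=1$, we also have $P_1(T\bm y)=P_0(\bm y)$. If $J$ is empty, then $P_0=P_1$ and the term is a positive multiple of $x$ on $(0,1]$.

Otherwise, fix the coordinates outside $J$, write $\bm z$ for those in $J$, and set
\[
q(\bm z)=p_{\bm u}p_{\bm u'}/P_1 .
\]
The integrand in~\eqref{eq:pairs} is $\min\{q(\bm z)/x,xq(-\bm z)\}$, and $q\le p_{\bm u}$ is integrable. We show that $q$ is log-concave. Lemma~1 and integration over the coordinates outside $J$ then finish the proof.

Let $\bar{\bm z}$ be the coordinatewise projection of $\bm z$ onto the box $K=\prod_{j\in J}[-a_j,a_j]$. For $\sigma=\pm1$,
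\[
|z_j-a_j\sigma|=a_j+|z_j-\bar z_j|-\sigma\bar z_j .
\]
On $J$ we have $\sigma_j(\bm u)=-\sigma_j(\bm u')$. Hence, up to factors that do not depend on $\bm z$,
\[
p_{\bm u}p_{\bm u'}\propto e^{-2\|\bm z-\bar{\bm z}\|_1},\qquad
P_1\propto e^{-\|\bm z-\bar{\bm z}\|_1+F(\bar{\bm z})},
\]
where
\[
F(\bm c)=\ln\sum_{\bm w:\,w_i=1}\lambda_{\bm w}\exp\Big(\sum_{j\in J}\sigma_j(\bm w)c_j\Big)
\]
and the weights $\lambda_{\bm w}>0$ depend only on the fixed coordinates. Therefore $-\ln q(\bm z)$ equals $F(\bar{\bm z})+\|\bm z-\bar{\bm z}\|_1$ plus a constant.

The function $F$ is convex, and its partial derivatives lie in $[-1,1]$. For $\bm c\in K$, we thus have
\[
F(\bm c)\ge F(\bar{\bm z})-\|\bar{\bm z}-\bm c\|_1,\qquad
\|\bm z-\bm c\|_1=\|\bm z-\bar{\bm z}\|_1+\|\bar{\bm z}-\bm c\|_1 .
\]
Adding these relations shows that
\[
F(\bar{\bm z})+\|\bm z-\bar{\bm z}\|_1=\min_{\bm c\in K}\big\{F(\bm c)+\|\bm z-\bm c\|_1\big\}.
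\]
The right side is a partial minimum of a jointly convex function over a convex set, so it is convex in $\bm z$.\hfill$\square$

\subsection{Estimates for a Single Bit}
\emph{Lemma 3:} Let a bit $B$ with $\Pr\{B=1\}=p\in(0,1)$ be sent over a BIOS channel $W$ with output $Y$. Then
\begin{equation}\label{eq:entropy}
H(B|Y)=2\sqrt{p(1-p)}\int_0^\infty\frac{f_W(x_px)}{1+x^2}\dd x .
\end{equation}
In particular, $H(B|Y)\le\pi s\sqrt{p(1-p)}$ for $W=L_s$.

\emph{Proof:} For $u,v>0$, splitting the integral at $x=\sqrt{u/v}$ gives
\[
2\int_0^\infty\frac{\min\{u/x,vx\}}{1+x^2}\dd x=u\ln\Big(1+\frac vu\Big)+v\ln\Big(1+\frac uv\Big).
\]
Both sides vanish if $uv=0$. Take $u=(1-p)P(y|0)$ and $v=pP(y|1)$, and integrate over $y$. The last assertion follows from $f_{L_s}\le s$.\hfill$\square$

\emph{Lemma 4:} Let $Z$ be the output of $L_{2\theta}$ with input $B$. Let $V$ be the hard decision on $Z$, so that $B\to V$ is a BSC with crossover probability $\theta$.
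\begin{enumerate}
\item If $\Pr\{B=1\}$ equals $\varepsilon$ or $1-\varepsilon$, where $0\le\varepsilon\le1/2$, then
\[
I(B;Z|V)\le\max\Big\{d,\frac{H(\theta)}\theta-\eta\Big\}\min\{\theta,\varepsilon\}.
\]
\item If $B$ is uniform and is also sent over an independent Laplace mixture $W$ with output $Y$, then
\[
H(B|Z,Y)\le\max\{\zeta,\eta\}\,e_W(\theta).
\]
\end{enumerate}

\emph{Proof:} Put $a=-\ln(2\theta)$, and let $\bar Z$ be the projection of $Z$ onto $[-a,a]$. The log-likelihood ratio of $Z$ is $2\bar Z$. For uniform $B$, \eqref{eq:entropy} gives
\begin{equation}\label{eq:eta}
H(B|Z)=2\int_0^1\frac{\min\{2\theta,x\}}{1+x^2}\dd x=\theta\eta .
\end{equation}

For 1), let $\psi(\varepsilon)=I(B;Z|V)=I(B;Z)-I(B;V)$ when $\Pr\{B=1\}=\varepsilon$. For any Markov chain $M\to B\to Z\to V$,
\[
I(B;Z|V)=I(B,M;Z|V)\ge I(B;Z|V,M).
\]
So $\psi$ is concave. It is also symmetric about $1/2$, and hence
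\[
\psi(\varepsilon)\le\psi(1/2)=H(\theta)-\theta\eta .
\]

Next we compute the slope of $\psi$ at zero. Consider a channel with output laws $P_0,P_1$ and bounded likelihood ratio, and put $P_\varepsilon=(1-\varepsilon)P_0+\varepsilon P_1$. Its mutual information is
\[
\varepsilon D(P_1\|P_0)-D(P_\varepsilon\|P_0)=\varepsilon D(P_1\|P_0)+O(\varepsilon^2).
\]
For $L_{2\theta}$, the divergence is $\E[2\bar Z|B=0]=2a-1+e^{-2a}$. For the BSC, it is $(1-2\theta)\ln((1-\theta)/\theta)$. Their difference is $d$. Thus $\psi(0)=0$ and $\psi'(0)=d$, and concavity gives $\psi(\varepsilon)\le d\varepsilon$. The two upper bounds on $\psi$ imply 1).

For 2), it suffices to treat $W=L_s$, since both sides are averages over the label of the mixture. Let $p(Z)=\Pr\{B=1|Z\}$. Then
\[
\E\sqrt{p(Z)(1-p(Z))}=\frac14\int e^{-\max\{|z|,a\}}\dd z=\theta\big(1-\ln(2\theta)\big).
\]
Applying Lemma~3 conditionally on $Z$ gives
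\[
H(B|Z,Y)\le\pi s\theta\big(1-\ln(2\theta)\big)=\zeta\sqrt{\theta(1-\theta)}\,s .
\]
By~\eqref{eq:eta}, we also have $H(B|Z,Y)\le\theta\eta=\eta\sqrt{\theta(1-\theta)}\,x_\theta$. The claim follows because $e_{L_s}(\theta)=\sqrt{\theta(1-\theta)}\min\{s,x_\theta\}$.\hfill$\square$

\emph{Lemma 5:} For $0<\theta\le1/10$, we have $\kappa(\theta)=H(\theta)/\theta$. Moreover, $\kappa(1/2)=\pi$.

\emph{Proof:} At $\theta=1/2$, we have $d=0$, $\eta=H(\theta)/\theta=2\ln2$ and $\zeta=\pi$, so $\kappa(1/2)=\pi$.

Let $\theta\le1/10$. It suffices to show that $\zeta<\eta$ and $d<H(\theta)/\theta-\eta$. We have $\eta(0^+)=\pi$ and $\eta'(\theta)=-\ln(1+4\theta^2)/\theta^2\in[-4,-4+8\theta^2]$. Hence
\begin{equation}\label{eq:etabounds}
\pi-4\theta\le\eta\le\pi-4\theta+\tfrac83\theta^3 .
\end{equation}
The function $\sqrt\theta\,(1-\ln(2\theta))$ increases for $\theta<1/(2e)$, and so does $\zeta$. Therefore
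\[
\zeta\le\frac\pi3(1+\ln5)<2.733<\pi-0.4\le\eta .
\]

For the other inequality, the definitions give
\[
\frac{H(\theta)}\theta-d=1+2\ln2+2\theta\ln\theta-4\theta^2-(1-2\theta+2\theta^2)\frac{\ln(1-\theta)}\theta .
\]
Using $-\ln(1-\theta)/\theta\ge1+\theta/2$ and~\eqref{eq:etabounds}, we obtain
\[
\frac{H(\theta)}\theta-d-\eta\ge2+2\ln2-\pi+2\theta\ln\theta+\tfrac52\theta-3\theta^2-\tfrac53\theta^3 .
\]
The derivative of the right side is $2\ln\theta+\frac92-6\theta-5\theta^2$, which is negative because $2\ln\theta<-4.6$. At $\theta=1/10$, the right side exceeds
\[
0.2447-0.4606+0.25-0.03-0.0017=0.0024 .
\]
It is therefore positive on $(0,1/10]$.\hfill$\square$

\subsection{Converse Theorem}
\emph{Theorem 2:} Let $\bm U$ be a Bernoulli source with parameter $\theta\in(0,1/2]$, and let $\G$ be any binary $k\times m$ matrix. Send the coordinates of $\bm U\G$ over independent Laplace mixtures with capacities $C_1,\dots,C_m$. Then, for every decoder,
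\begin{equation}\label{eq:converse}
kH(\theta)-\sum_{j=1}^mC_j\ \le\ H(\bm U|\bm Y)\ \le\ \kappa(\theta)\,k\,{\rm BER}.
\end{equation}

\emph{Proof:} The first inequality is $I(\bm U;\bm Y)\le\sum_jC_j$. For the second, let $e_i$ be the MAP error probability of $U_i$ given $\bm Y$, so that $\sum_ie_i\le k\,{\rm BER}$.

We first pass to uniform information bits by the usual coset argument. Let $\bm B$ be uniform on $\F^k$ and independent of $\bm U$. Put $\bm V=\bm B+\bm U$, and let $\tilde{\bm Y}$ be the channel output for the input $\bm B\G$. Applying the involutions on the support of $\bm V\G$ converts $\tilde{\bm Y}$ into an output $\bm Y$ for the input $\bm U\G$. This conversion is invertible given $\bm V$, and $(\bm U,\bm Y)$ is independent of $\bm V$. Hence
\[
H(\bm U|\bm Y)=H(\bm B|\bm V,\tilde{\bm Y}),
\]
and $e_i$ is the MAP error probability of $B_i$ given $(\bm V,\tilde{\bm Y})$. This is the two-channel model of~\cite{Wang2022}, with a BSC acting on the systematic bits.

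Now realize $V_i$ as the hard decision on $Z_i$, where $Z_1,\dots,Z_k$ are obtained by sending $B_1,\dots,B_k$ over independent copies of $L_{2\theta}$. This does not change the law of $(\bm B,\bm V,\tilde{\bm Y})$. Since $\bm V$ is a function of $\bm Z$,
\[
H(\bm B|\bm V,\tilde{\bm Y})=I(\bm B;\bm Z|\bm V,\tilde{\bm Y})+H(\bm B|\bm Z,\tilde{\bm Y}).
\]
Given $(B_i,V_i)$, the variable $Z_i$ is independent of $(\bm B_{\sim i},\bm Z_{\sim i},\tilde{\bm Y})$. Consequently,
\begin{align*}
I(\bm B;Z_i|\bm V,\tilde{\bm Y},Z_1,\dots,Z_{i-1})
&\le I(\bm B,Z_1,\dots,Z_{i-1};Z_i|\bm V,\tilde{\bm Y})\\
&=I(B_i;Z_i|\bm V,\tilde{\bm Y}).
\end{align*}
The chain rule and subadditivity of entropy now give
\begin{equation}\label{eq:split}
H(\bm U|\bm Y)\le\sum_{i=1}^k\Big[I(B_i;Z_i|\bm V,\tilde{\bm Y})+H(B_i|\bm Z,\tilde{\bm Y})\Big].
\end{equation}

Fix $i$, and consider the two extrinsic channels
\[
Q:\ B_i\to(\bm V_{\sim i},\tilde{\bm Y}),\qquad Q':\ B_i\to(\bm Z_{\sim i},\tilde{\bm Y}).
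\]
Both are BIOS, and their outputs are independent of $Z_i$ given $B_i$. The channel $Q$ is degraded with respect to $Q'$. The channel $Q'$ is a Laplace mixture, by Lemma~2 applied to the linear map $\bm B\mapsto(\bm B_{\sim i},\bm B\G)$.

Given $V_i$ alone, $B_i$ equals one with probability $\theta$ or $1-\theta$. So~\eqref{eq:risk} yields
\begin{equation}\label{eq:ei}
e_i=e_Q(\theta)=\E\min\{\theta,\varepsilon_i\}\ \ge\ e_{Q'}(\theta),
\end{equation}
where $\varepsilon_i$ is the smaller posterior probability of $B_i$ given the output of $Q$.

Condition on the output of $Q$, apply part 1) of Lemma~4, and average. By~\eqref{eq:ei},
\[
I(B_i;Z_i|\bm V,\tilde{\bm Y})\le\max\Big\{d,\frac{H(\theta)}\theta-\eta\Big\}\,e_i .
\]
Part 2) of Lemma~4 with $W=Q'$ gives
\[
H(B_i|\bm Z,\tilde{\bm Y})\le\max\{\zeta,\eta\}\,e_{Q'}(\theta)\le\max\{\zeta,\eta\}\,e_i .
\]
Substituting both bounds into~\eqref{eq:split} proves the theorem.\hfill$\square$

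\emph{Remark:} A BSC with crossover probability $\varepsilon$ is degraded with respect to $L_{2\varepsilon}$. By~\eqref{eq:eta}, an arbitrary BIOS channel is therefore degraded with respect to a Laplace mixture of capacity $C^\sharp=\ln2-\E[\varepsilon\,\eta(\varepsilon)]$, with $\varepsilon$ as in~\eqref{eq:risk}. Thus $\DL(R)\ge(H(\theta)-C^\sharp/R)/\kappa(\theta)$ on every BIOS channel. In general $C^\sharp$ exceeds $C$.

\section{Coding Theorem and Numerical Examples}\label{sec4}
\subsection{Superposition of a Repetition Code}
Suppose that one source digit is sent $\omega$ times over $W$. Let $P_\omega$ be its MAP error probability and $H_\omega$ its equivocation. For the AWGN channel, $P_\omega$ is the quantity that appears in the lower bound of~\cite[Thm.~3]{Wang2022}. Here it appears in an upper bound. The scheme is decoded in stages, as in multilevel coding~\cite{Imai1977}.

\emph{Theorem 3:} Let $W$ be any BIOS channel, let $R>C/H(\theta)$, and let $\omega$ be a positive integer. For every $\beta\ge0$ with $\beta\omega\le1/R$ and $\beta H_\omega\le\Delta$,
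\begin{equation}\label{eq:direct}
\DL(R)\le\DS(R)-\beta\Big(\frac{\theta H_\omega}{H(\theta)}-P_\omega\Big).
\end{equation}

\emph{Proof:} Put $I_\omega=H(\theta)-H_\omega\le\omega C$ and $\gamma^*=(C/R-\beta I_\omega)/H(\theta)$. The assumptions give
\begin{equation}\label{eq:fractions}
\gamma^*\ge0,\qquad 1-\beta-\gamma^*=\frac{\Delta-\beta H_\omega}{H(\theta)}\ge0 .
\end{equation}
Fix $\gamma\in(0,\gamma^*)$. If $\gamma^*=0$, take $\gamma=0$ and omit the first decoding stage below.

Let $m=\lfloor k/R\rfloor$, $k_0=\lfloor\gamma k\rfloor$ and $k_1=\lfloor\beta k\rfloor$, so that $\omega k_1\le m$. Split the source into a part $\bm U^{(0)}$ of length $k_0$, a part $\bm U^{(1)}$ of length $k_1$, and a remainder that is discarded. Transmit
\[
\bm X=\bm U^{(0)}\G_0+\bm U^{(1)}\G_1 .
\]
Here $\G_0$ is uniformly random, and the rows of $\G_1$ have disjoint supports of size $\omega$.

The receiver draws a uniform word $\bm b\in\F^m$ and adds it to the input by means of $\tau$. Let $\bm Y$ be the resulting output, and put $\bm c(\bm u)=\bm u\G_0+\bm b$. The words $\bm c(\bm u)$ are uniform and pairwise independent. Treating $\bm U^{(1)}$ as noise, the channel from $\bm c=\bm c(\bm U^{(0)})$ to $\bm Y$ consists of $k_1$ independent identical blocks of length $\omega$, together with $m-\omega k_1$ plain uses of $W$.

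Consider one block, with repeated digit $U$, and let $\bm c',\bm Y'$ be the corresponding parts of $\bm c,\bm Y$. The channel input on this block is uniform, so
\[
\omega C=I(\bm c',U;\bm Y')=I(\bm c';\bm Y')+I(U;\bm Y'|\bm c')=I(\bm c';\bm Y')+I_\omega .
\]
Let $\imath(\bm c;\bm y)=\ln\big(P(\bm y|\bm c)/P(\bm y)\big)$. By the law of large numbers, $\imath(\bm c;\bm Y)/k$ tends in probability to $C/R-\beta I_\omega=\gamma^*H(\theta)$.

Choose $\lambda_0,\lambda_1$ with $\gamma H(\theta)<\lambda_0<\lambda_1<\gamma^*H(\theta)$. There is a list of at most $e^{k\lambda_0}$ typical words that contains $\bm U^{(0)}$ with probability tending to one. In the first stage, the decoder looks for a unique listed word $\bm u$ with $\imath(\bm c(\bm u);\bm Y)>k\lambda_1$. The true word passes this test with probability tending to one. For any other word, $\bm c(\bm u)$ is uniform and independent of $\bm Y$, so it passes with probability at most $e^{-k\lambda_1}$ by Markov's inequality. By the union bound, the first stage fails with probability $o(1)$.

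In the second stage, the decoder removes the decoded word by means of $\tau$ and applies the MAP rule to each repetition block. Each digit of $\bm U^{(1)}$ is then wrong with probability at most $P_\omega+o(1)$. The discarded digits are estimated as zero. Averaged over $\G_0$ and $\bm b$,
\[
{\rm BER}\le\beta P_\omega+(1-\beta-\gamma)\theta+o(1).
\]
Some fixed $\G_0$ and $\bm b$ do at least as well. The encoder is linear, since $\bm b$ is used only at the receiver. Letting $k\to\infty$ and then $\gamma\to\gamma^*$, and using~\eqref{eq:fractions}, we obtain~\eqref{eq:direct}.\hfill$\square$

\emph{Remark:} Theorem~3 shows that part 1) of Theorem~1 needs a hypothesis on the channel. For a BSC with crossover probability $\delta<\theta$, we have $P_1=\delta$ and $H_1=H(\theta)+H(\delta)-H(\theta+\delta-2\theta\delta)$. Hence $H_1/P_1\to\infty$ as $\delta\to0$. For every $\theta$, separation therefore fails on a BSC with sufficiently small $\delta>0$.

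\subsection{Long Repetition Codes and Proof of Theorem 1}
\emph{Lemma 6:} Let $W$ be a Laplace mixture that is not an erasure channel. For every $\theta\in(0,1/2]$, we have $P_\omega>0$, and $H_\omega/P_\omega\to\pi$ as $\omega\to\infty$ through even integers.

\emph{Proof:} Let $\mu$ be the image of the measure $\sqrt{P(y|0)P(y|1)}\dd y$ under the map $y\mapsto\frac12\ln\big(P(y|0)/P(y|1)\big)$. Log-likelihood ratios add under repetition. So the profile $f_\omega$ of the repeated channel satisfies
\begin{equation}\label{eq:fourier}
f_\omega(e^{-t})=\int e^{-|t+\lambda|}\,\mu^{*\omega}(\mathrm d\lambda)=\frac1\pi\int_{-\infty}^\infty\frac{\hat\mu(\xi)^\omega\cos(t\xi)}{1+\xi^2}\dd\xi ,
\end{equation}
where $\hat\mu$ is the Fourier transform of the finite symmetric measure $\mu$.

For a Laplace channel of finite amplitude $a$, the measure $\mu$ is $e^{-a}/2$ times the sum of Lebesgue measure on $[-a,a]$ and unit masses at $a$ and $-a$. For the noiseless channel it is zero. With $A=-\ln S$, we therefore have
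\[
\hat\mu(\xi)=\E\Big[e^{-A}\Big(\frac{\sin(A\xi)}\xi+\cos(A\xi)\Big);\ A<\infty\Big].
\]
By assumption, $\Pr\{0<A<\infty\}>0$. In particular $\mu\neq0$, so $f_\omega$ and $P_\omega$ are positive.

For all $a,\delta>0$, we have $\sup_{|\xi|\ge\delta}|\sin(a\xi)/\xi|<a$. It follows that $\sup_{|\xi|\ge\delta}|\hat\mu(\xi)|<\hat\mu(0)$. Since $\hat\mu$ is continuous, the probability densities proportional to $\hat\mu(\xi)^\omega/(1+\xi^2)$, with $\omega$ even, concentrate at zero. By~\eqref{eq:fourier}, the ratio $f_\omega(x)/f_\omega(1)$ is at most one and tends to one for every $x>0$. Now~\eqref{eq:risk}, \eqref{eq:entropy} and dominated convergence give
\[
\frac{H_\omega}{P_\omega}=\frac2{f_\omega(x_\theta)}\int_0^\infty\frac{f_\omega(x_\theta x)}{1+x^2}\dd x\ \longrightarrow\ \pi .
\]
\hfill$\square$

\emph{Proof of Theorem 1:} Theorem~2, and Theorem~3 with $\beta=0$, give
\begin{equation}\label{eq:sandwich}
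\frac{\Delta}{\kappa(\theta)}\le\DL(R)\le\DS(R)=\frac{\theta\Delta}{H(\theta)} .
\end{equation}
For $\theta\le1/10$, the two ends agree by Lemma~5. This proves 1).

If $\theta>\theta^*$, then $H(\theta)/\theta<\pi$, and Lemma~6 provides an $\omega$ with $H_\omega/P_\omega>H(\theta)/\theta$. Take $\beta=\min\{1/(\omega R),\Delta/H_\omega\}>0$ in~\eqref{eq:direct}. This proves 2).

For 3), fix an even $\omega$. When $R$ is close enough to $C/H(\theta)$, the choice $\beta=\Delta/H_\omega$ is admissible, and~\eqref{eq:direct} becomes $\DL(R)\le\Delta P_\omega/H_\omega$. Hence $\liminf\Delta/\DL(R)\ge H_\omega/P_\omega$. Letting $\omega\to\infty$ gives the lower bound $\pi$. The other bounds in~\eqref{eq:slope} follow from~\eqref{eq:sandwich}, and the cases of equality follow from Lemma~5.\hfill$\square$

\subsection{Numerical Examples}
\emph{Example 1 (Least energy per source digit):} Let $\theta\le1/10$. Consider BPSK over the AWGN channel with noise variance $N_0/2$, allowing any bandwidth and any fixed allocation of energies $E_j$ to the channel uses. Let $E_s=\frac1k\sum_jE_j$ be the energy per source digit. Since $C_j\le E_j/N_0$, Theorem~2 shows that a linear code with ${\rm BER}\le D<\theta$ requires
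\[
\frac{E_s}{N_0}\ge H(\theta)\Big(1-\frac D\theta\Big).
\]
By Theorem~1, this limit is approached with equal energies tending to zero, because then $C_jN_0/E_j\to1$. Unrestricted encoders need only $H(\theta)-H(D)$. For $\theta=0.04$ and $D=10^{-2}$, the two limits are $-9.00$~dB and $-9.51$~dB.

\emph{Example 2 (Near the system capacity):} Table~\ref{tab} evaluates the two ends of~\eqref{eq:slope}. The values $\theta=0.125$ and $\theta=0.15$, which are also simulated in~\cite{Wang2022}, lie in the range where joint linear coding outperforms separation. For every $\theta$, the least BER of linear codes over a Laplace mixture is of order $\Delta$ by~\eqref{eq:sandwich}, whereas that of unrestricted encoders is asymptotic to $\Delta/\ln(1/\Delta)$.

\begin{table}[h]
\centering
\caption{Bounds on $\Delta/\DL(R)$ at the system capacity, for non-erasure Laplace mixtures}\label{tab}
\begin{tabular}{c|cccccc}
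\hline
$\theta$ & $0.04$ & $0.1$ & $0.125$ & $0.15$ & $0.25$ & $0.5$\\
\hline
separation, $H(\theta)/\theta$ & $4.199$ & $3.251$ & $3.014$ & $2.818$ & $2.249$ & $1.386$\\
lower end of \eqref{eq:slope} & $4.199$ & $3.251$ & $3.142$ & $3.142$ & $3.142$ & $3.142$\\
upper end of \eqref{eq:slope} & $4.199$ & $3.251$ & $3.209$ & $3.192$ & $3.158$ & $3.142$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
For Bernoulli sources with $\theta\le1/10$, we have determined the least BER of linear JSCC over the AWGN channel and all other Laplace mixtures. It equals the BER of separate linear source and channel coding. For $\theta>\theta^*\approx0.1109$, joint linear coding is strictly better at every rate above the system capacity, on every non-erasure channel of this class.

We conjecture that Theorem~2 holds with $\max\{\pi,H(\theta)/\theta\}$ in place of $\kappa(\theta)$, which would make $\theta^*$ the exact threshold for separation. The full curve $\DL(R)$ for $\theta>\theta^*$, and the exact result for the BSC, also remain open.

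\end{document}
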